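# Sharp Bounds for Sampling with Removal Using Ghost Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much feasibility can be lost when $k$ of $m$ randomly sampled constraints are discarded from an optimization problem of dimension $d$. First, a ghost sample of optimized size gives a hypergeometric tail bound for every removal rule and every violator space, degenerate or not. The expected fraction of violated constraints is at most $5(k+d)/m$, which is the optimal order. Second, when constraints are discarded so as to minimize the cost, this fraction is at most $(k+O(\sqrt{dk}+d))/m$. This removes a logarithm from the sampling-and-discarding bound of Campi and Garatti, and is optimal. Finally, for arbitrary rules, the combinatorial factor in their bound cannot be lowered, and the logarithm is necessary.

## 1 Introduction

The solution of a convex program with $d$ variables and $m$ random constraints violates a new random constraint with probability at most $d/(m+1)$. Estimates of this kind underlie the algorithms of Clarkson (1995) and the scenario approach to chance-constrained optimization. They extend to LP-type problems (Gärtner and Welzl, 2001) and to violator spaces (Gärtner et al., 2008).

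To lower the cost, one often discards $k$ sampled constraints after looking at them. For convex programs, and any rule whose output violates the discarded constraints, Campi and Garatti (2011) proved that the violation probability exceeds $\epsilon$ with probability at most
$$\beta(\epsilon)=\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.\tag{1}$$
See also Calafiore (2010). For $k\gg d$, this allows an excess of order $\sqrt{dk\ln(k/d)}/m$ over the empirical value $k/m$. The binomial tail in (1) is known to be necessary, but the factor in front of it comes from a union bound. Romao, Papachristodoulou and Margellos (2023) eliminated that factor for one particular rule, which discards support constraints in batches. To our knowledge, it has remained open whether the factor is needed for arbitrary rules. The same is true of the logarithm for the rule that minimizes the cost, which is the sample average approximation of a chance constraint.

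A parallel line of work concerns the abstract setting. Gärtner (2015) initiated it for LP-type problems. Clarkson, Gärtner, Lengler and Szedlák (2020) bounded the expected violated fraction by $O((k+d\ln M)/m)$ for a population of $M$ constraints, and showed that a logarithm is necessary in their broader class of consistent spaces. The natural target for violator spaces is $O((k+d)/m)$. We know of no proof that covers all parameters and allows degeneracy, and removing degeneracy can raise the dimension (Matoušek and Škovroň, 2007).

We state our first bound in the style of Leboeuf, LeBlanc and Marchand (2021), who tightened VC bounds by keeping the exact hypergeometric tail and treating the ghost sample size as a free parameter. Their theorem does not apply here, because violator sets have unbounded VC dimension even in the plane. We use a subsampling argument, in which the ghost sample is drawn from *inside* the real sample. This settles the abstract problem. A second use of such subsamples, at all sizes, gives a packing bound and removes the logarithm for cost-minimizing removal.

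Section 2 fixes the setting. Sections 3 and 4 treat arbitrary and cost-minimizing removal. Section 5 states the matching lower bounds, which are proved in the appendices, and Section 6 compares the rates.

## 2 Definitions and Notation

Let $\Xi$ be a set of constraints.

**Definition 1 (Violator space).** A violator space of dimension at most $d\ge1$ assigns a set $V(G)\subseteq\Xi$ to each finite $G\subseteq \Xi$, so that:

1. $G\cap V(G)=\emptyset$;
2. if $F\subseteq G$ and $G\cap V(F)=\emptyset$, then $V(G)=V(F)$;
3. every $G$ has a subset $B$, called a basis, with $|B|\le d$ and $V(B)=V(G)$.

It is an *LP-type problem* if $V(G)=\{\xi:w(G\cup\{\xi\})>w(G)\}$ for a cost $w$ that takes values in a totally ordered set and is nondecreasing under inclusion. We require ties to be broken in advance, so that $w(F)=w(G)$ implies $V(F)=V(G)$.

The main example is a feasible convex program in $\mathbb R^d$. Here $x_G$ minimizes a linear function over a compact convex set $X$ intersected with closed convex sets $X_\xi$, $\xi\in G$, and ties are broken lexicographically. Then $V(G)=\{\xi:x_G\notin X_\xi\}$, and the dimension is at most $d$ by Helly's theorem.

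Given a distribution $\mu$ on $\Xi$, the *risk* of $G$ is $R(G)=\mu(V(G))$. The sample $S$ consists of $m$ independent draws from $\mu$. In the *finite model*, $\mu$ is instead uniform on $M$ constraints and $S$ is a uniform $m$-subset. Subsets of samples are taken by index, and all events are assumed measurable. The worst risk that a removal rule can produce is
$$R_k(S)=\max_{D\subseteq S,\ |D|\le k}R(S\setminus D).$$
For an LP-type problem, $R_k^{\rm opt}(S)$ is the risk obtained when $D$ minimizes $w(S\setminus D)$ subject to $|D|\le k$.

We write $\mathrm{Hyp}(k,m,v,M)$ for the probability of at most $k$ successes in $m$ draws without replacement from $M$ items, $v$ of which are successes. Its binomial counterpart is $\mathrm{Bin}(k,m,\epsilon)$. For $x\le\epsilon$, the binary relative entropy satisfies
$$\frac{(\epsilon-x)^2}{2\epsilon}\le \mathrm{kl}(x\|\epsilon)\le\frac{(\epsilon-x)^2}{\epsilon(1-\epsilon)}.\tag{2}$$
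Let $h(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b$. With $j=\min(a,b)\ge1$, we have the standard estimates
$$2j\ln2\le h(a,b)\le(a+b)\ln 2,\qquad \frac{e^{h(a,b)}}{\sqrt{8j}}\le\binom{a+b}{a}\le e^{h(a,b)}.\tag{3}$$
The letters $c,c'$ denote positive absolute constants that may change between occurrences. We use five known results.

- **(F1)** If $X$ is binomial with parameters $m$ and $p>1/m$, then $\mathbb P[X\ge mp]>1/4$ (Greenberg and Mohri, 2014).
- **(F2)** Let $\mathcal A\subset\mathbb R^m$ be finite and contain $0$, with Euclidean covering numbers $\mathcal N(y)$. For independent uniform signs $\sigma_i$, with probability at least $1-2e^{-\tau}$,
$$\max_{x\in\mathcal A}\sum_i\sigma_ix_i\le c\int_0^\infty\sqrt{\ln\mathcal N(y)}\,dy+c\sqrt\tau\,\mathrm{diam}(\mathcal A)$$
(Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).
- **(F3)** For integers $1\le n\le m\epsilon$ and $\epsilon<1$, we have $\mathrm{Bin}(n,m,\epsilon)\ge\Phi\big(-\sqrt{2m\,\mathrm{kl}(n/m\|\epsilon)}\big)$, where $\Phi$ is the normal distribution function (Zubkov and Serov, 2013).
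- **(F4)** The order statistics of $n$ independent uniform variables satisfy $\mathbb P[\exists i:u_{(i)}>i/n+y]\le e^{-2ny^2}$ for every $y>0$ (Massart, 1990; Reeve, 2024, for small $y$).
- **(F5)** If $Y$ is an $L$-Lipschitz function, in the Euclidean norm, of independent standard exponential variables, then $\mathbb P[|Y-\mathbb EY|>y]\le c'e^{-cy/L}$ (Bobkov and Ledoux, 1997).

## 3 A Hypergeometric Bound for Arbitrary Removal

### 3.1 The Bound

The output of a removal rule may depend on the whole sample. However, a random subsample reproduces that output with a probability that we can bound from below, and the rest of the sample then acts as a test set. Subsampling of this kind goes back to Clarkson and Shor (1989). For $k=0$, a closely related splitting argument is due to Bousquet, Hanneke, Moran and Zhivotovskiy (2020).

**Theorem 2 (Arbitrary removal).** *Consider a violator space of dimension at most $d$. Let $d\le m'\le m-k$ and put*
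$$\pi(m')=\binom{m-k-d}{m'-d}\Big/\binom m{m'}.$$
*In the finite model, for every integer $0\le v\le M-m'$,*
$$\mathbb P[R_k(S)\ge v/M]\le\frac{\mathrm{Hyp}(k,m-m',v,M-m')}{\pi(m')}.$$
*For independent draws, $\mathbb P[R_k(S)\ge\epsilon]\le\mathrm{Bin}(k,m-m',\epsilon)/\pi(m')$.*

For $v>M-m'$ the event is impossible, by the first axiom. Inverting the tail at level $\delta\pi(m')$ gives a bound with confidence $1-\delta$.

**Proof.** Let the ghost sample $G$ be a uniform $m'$-subset of $S$. Let $E$ be the event that $|V(G)|\ge v$ and at most $k$ elements of $S\setminus G$ lie in $V(G)$. Given $G$, the set $S\setminus G$ is a uniform $(m-m')$-subset of $\Xi\setminus G$, which contains $V(G)$. Since the tail decreases in the number of successes,
$$\mathbb P[E]\le \mathrm{Hyp}(k,m-m',v,M-m').$$

Now fix $S$ and $D$ with $|D|\le k$ and $|V(S\setminus D)|\ge v$. Let $B$ be a basis of $S\setminus D$. Enlarge $B$ and $D$ to disjoint subsets of $S$ of sizes $d$ and $k$. With probability $\pi(m')$, the set $G$ contains the first and avoids the second. In that case $B\subseteq G\subseteq S\setminus D$, so $G$ misses $V(B)$ and $V(G)=V(B)=V(S\setminus D)$. This set meets $S$ only in $D$, so $E$ occurs. Hence $\mathbb P[E]\ge\pi(m')\,\mathbb P[R_k(S)\ge v/M]$.

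For independent draws, replace $|V(G)|\ge v$ by $R(G)\ge\epsilon$ and use the independence of $G$ and $S\setminus G$. ∎

### 3.2 Choosing the Ghost Sample Size

A small ghost sample leaves a large test set but rarely contains the basis. The best compromise gives the Chernoff form of (1), with one extra dimension.

**Corollary 3.** *Let $s=k+d\le m$. In both models, for $s/m<\epsilon<1$,*
$$\mathbb P[R_k(S)\ge\epsilon]\le\exp\big(h(k,d)-m\,\mathrm{kl}(s/m\|\epsilon)\big).$$
*With $\Lambda=h(k,d)+\ln(1/\delta)$, it follows that $mR_k(S)\le s+\sqrt{2s\Lambda}+2\Lambda$ with probability at least $1-\delta$. Moreover,*
$$\mathbb E R_k(S)\le 5(k+d)/m.$$

**Proof.** Call the probability $P$. By Markov's inequality, Theorem 2 gives, for $\theta\in(0,1]$,
$$P\,\pi(m')\le\theta^{-k}\big(1-(1-\theta)\epsilon\big)^{m-m'}.$$
In the finite model we used that the hypergeometric generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). When $k=0$, the value $\theta=0$ is also allowed.

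Set $\pi(m')=0$ outside $[d,m-k]$, and average over $m'$ with the binomial law of parameters $m$ and $\lambda$:
$$P\,\lambda^d(1-\lambda)^k\le\theta^{-k}\big(1-(1-\lambda)(1-\theta)\epsilon\big)^m.$$
For $\alpha\in(0,1)$, take $\lambda=\alpha d/s$ and $\theta=(\alpha-\lambda)/(1-\lambda)$. Then $P\le e^{h(k,d)}\alpha^{-s}(1-\epsilon+\alpha\epsilon)^m$. The choice $\alpha=s(1-\epsilon)/((m-s)\epsilon)$ proves the first claim, and (2) gives the second.

Integrating over $\delta$ and using concavity bounds $m\,\mathbb ER_k(S)$ by the same expression with $\Lambda=h(k,d)+1$. This value of $\Lambda$ is at most $1.2s$, so the expression is at most $5s$. ∎

The order of the expectation is optimal. Take $\Xi=\{1,\dots,M\}$, and let $V(G)$ consist of the numbers outside $G$ that have fewer than $d$ elements of $G$ below them. Discarding the $k$ smallest sampled numbers leaves on average $(k+d)(M-m)/(m+1)$ violators outside $S$.

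## 4 Removing the Logarithm for Optimal Removal

**Theorem 4 (Optimal removal).** *For every LP-type problem of dimension at most $d$, every distribution, all $0\le k\le m$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_k^{\rm opt}(S)\le\frac km+\frac cm\Big(\sqrt{k\big(d+\ln\tfrac1\delta\big)}+d+\ln\tfrac1\delta\Big).$$

For instance, let $0<\gamma\le\epsilon$ and $k=\lfloor(\epsilon-\gamma/2)m\rfloor$. A sample of size $m\ge c\,\epsilon(d+\ln\frac1\delta)/\gamma^2$ then gives a solution of risk at most $\epsilon$ with confidence $1-\delta$. By the Chernoff bound, with the same confidence this solution costs no more than any fixed point of risk at most $\epsilon-\gamma$. No VC or smoothness assumption is placed on the convex constraints.

### 4.1 A Packing Bound

Fix a finite list $T$ of constraints. The *pattern* of $I\subseteq T$ is $W(I)=V(I)\cap T$. Adding non-violators one at a time shows that $w(I)=w(T\setminus W(I))$. Each pattern therefore has a cost, and distinct patterns have distinct costs. If $J\subseteq T$ misses a pattern $W$, then $W(J)$ costs no more than $W$.

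Parts (a) and (b) below are versions of the Clarkson–Shor count and of the sampling lemma of Gärtner and Welzl (2001). Part (c) is the new ingredient. It plays the role of Haussler's (1995) packing bound for VC classes.

**Lemma 5.** *Let $J\subseteq T$.*

*(a) At most $(e(1+s/d))^d$ patterns $W(I)$ have $I\subseteq J$ and $|W(I)\cap J|\le s$.*

*(b) If $G$ contains each element of $J$ independently with probability $\rho>0$, then $\mathbb E|W(G)\cap J|\le d/\rho$.*

*(c) Let $\mathcal F$ be a family of patterns that contains every pattern cheaper than one of its members. Suppose that all members have size at least $K-L$, and let $\gamma\ge4d$. Any set of members of size at most $K$, with pairwise symmetric differences larger than $2L+4\gamma$, has at most $2(e(1+16K/\gamma))^d$ elements.*

**Proof.** (a) Keep each element of $J$ with probability $\lambda=d/(d+s)$. A given pattern is that of the kept set whenever a fixed basis is kept and no violator is kept. This has probability at least $\lambda^d(1-\lambda)^s\ge(\lambda/e)^d$. Different patterns give disjoint events.

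(b) By independence,
$$\mathbb E|W(G)\cap J|=\frac{1-\rho}\rho\,\mathbb E\big|\{i\in G:i\in W(G\setminus\{i\})\}\big|.$$
An element counted on the right belongs to every basis of $G$, so there are at most $d$ of them.

(c) Let $G$ contain each element of $T$ with probability $\rho=4d/\gamma$. For each $U$ in the given set, put $U'=W(G\setminus U)$. Call $U$ good if $|U'\setminus U|\le\gamma$ and $|U\cap G|\le4\rho K$. By (b) with $J=T\setminus U$ and Markov's inequality, $U$ is good with probability at least $1/2$. Fix $G$ for which at least half of the set is good.

The pattern $U'$ costs no more than $U$. It thus belongs to $\mathcal F$ and has size at least $K-L$. For good $U$,
$$|U\triangle U'|=|U|-|U'|+2|U'\setminus U|\le L+2\gamma.$$
Hence $U\mapsto U'$ is injective on good members. Since $U'\cap G\subseteq U\cap G$, part (a) with $J=G$ and $s=4\rho K$ bounds the number of images. ∎

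In general, a subsample controls only one side of the symmetric difference. The lower bound on pattern sizes controls the other side, and minimizing the cost will supply that lower bound.

### 4.2 Proof of Theorem 4

Put $t=\ln(24/\delta)$, $a=d+t$ and $u=A(\sqrt{ka}+a)$, where $A\ge2$ is a large absolute constant. We show that $\mathbb P[mR^{\rm opt}_k(S)>k+u]\le\delta$.

*Ghost sample.* Draw an independent sample $S'$ of size $m$, and let $T=(S,S')$. Let $\widehat W$ be the pattern in $T$ produced by optimal removal from $S$. For a pattern $W$, put $Z(W)=|W\cap S'|-|W\cap S|$.

If $mR_k^{\rm opt}(S)>k+u$, then by (F1) we have $|\widehat W\cap S'|>k+u$ with conditional probability above $1/4$. Since $|\widehat W\cap S|\le k$, this implies
$$Z(\widehat W)>u\qquad\text{and}\qquad Z(\widehat W)\ge|\widehat W|-2k.\tag{4}$$
It suffices to bound the probability of (4) by $6e^{-t}$.

*Symmetrization.* Condition on $T$, and let independent signs decide which of the positions $i$ and $m+i$ goes to $S$. This preserves the joint law of $S$ and $S'$. The patterns and their costs are now fixed, and $Z(W)=\sum_i\sigma_ix_i(W)$ with $x_i(W)=\mathbf 1_W(m+i)-\mathbf 1_W(i)$. Note that
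$$\|x(W)\|^2\le|W|,\qquad\|x(W)-x(W')\|^2\le2|W\triangle W'|.$$

*Use of optimality.* Let $W_0$ be the cheapest pattern of size at most $2k-u$, and let $\mathcal F$ consist of all strictly cheaper patterns. If there is no such $W_0$, let $\mathcal F$ consist of all patterns. In both cases, every member of $\mathcal F$ has size above $2k-u$.

When $W_0$ exists, Hoeffding's inequality gives $|Z(W_0)|\le u$, except with probability $2e^{-u^2/(4k)}\le2e^{-t}$. On that event $|W_0\cap S|\le k$, so discarding $W_0\cap S$ is allowed. Thus $\widehat W$ costs no more than $W_0$. Under (4) it cannot equal $W_0$, so $\widehat W\in\mathcal F$.

*Chaining.* For $j\ge0$, put $r=2^ju$, $K=2k+2r$ and $\mathcal F_j=\{W\in\mathcal F:|W|\le K\}$. If $j$ is the first index with $\widehat W\in\mathcal F_j$, then (4) gives $Z(\widehat W)>r$.

Let $\mathcal A=\{0\}\cup x(\mathcal F_j)$, whose diameter is at most $2\sqrt K$. For $y\ge8\sqrt r$, Lemma 5(c) with $L=3r$ and $\gamma=y^2/16$ gives
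$$\mathcal N(y)\le1+2\big(e(1+256K/y^2)\big)^d.$$
For smaller $y$, Lemma 5(a) gives $\mathcal N(y)\le1+(e(1+K/d))^d$. Apply (F2) with $\tau=2^jt$. Except with probability $2e^{-\tau}$,
$$\max_{W\in\mathcal F_j}Z(W)\le c\sqrt{K(d+\tau)}+c\sqrt{rd\ln\big(e(1+K/d)\big)}.$$

The definition of $u$ gives $K(d+\tau)\le(2k+2r)2^ja\le4r^2/A$. It follows that
$$d\ln(e(1+K/d))\le d+\sqrt{dK}\le3r/\sqrt A.$$
The maximum is therefore at most $c(2A^{-1/2}+2A^{-1/4})r$, which is below $r$ for large $A$.

Altogether, (4) has probability at most $2e^{-t}+\sum_{j\ge0}2e^{-2^jt}\le6e^{-t}$. ∎

## 5 The Tightness of the Bounds

### 5.1 Arbitrary Removal

Let $P^*(\epsilon)$ be the supremum of the probability that the risk exceeds $\epsilon$, over all convex programs in $\mathbb R^d$ and all rules satisfying the hypotheses of (1). These hypotheses are that every sampled problem has a unique solution and a feasible set with nonempty interior, and that the output almost surely violates all $k$ discarded constraints. Thus $P^*\le\min\{1,\beta\}$.

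**Theorem 6 (The combinatorial factor is necessary).** *Let $d\ge2$, $k\ge1$ and $C=\binom{k+d-1}k$.*

*(a) For every $m\ge k+d$, we have $P^*(\epsilon)/\beta(\epsilon)\to1$ as $\epsilon\to1$.*

*(b) If $m\ge2(k+d)$, then for every $\epsilon\in(0,1)$,*
$$P^*(\epsilon)\ge\frac{c\,\min\{1,\beta(\epsilon)\}}{(\ln C)^4}.$$

By (a), the factor $C$ in (1) cannot be replaced by a smaller number for any choice of $m,k,d$. By (b), allowing the factor to depend on $\epsilon$ saves at most a power of its logarithm. This locates the worst-case risk sharply.

**Corollary 7.** *Let $d\ge2$, $k\ge1$, $m\ge2(k+d)$ and $n=k+d-1$. Define $\Delta>0$ by $m\,\mathrm{kl}(n/m\,\|\,n/m+\Delta)=h(k,d-1)$. For fixed $\gamma\in(0,1)$, as $k+d\to\infty$,*
$$P^*\big(n/m+(1-\gamma)\Delta\big)\to1,\qquad P^*\big(n/m+(1+\gamma)\Delta\big)\to0.$$

In particular, when $d\ll k\ll m$, the worst-case risk is
$$\frac{k+(1+o(1))\sqrt{2(d-1)k\ln(k/d)}}m.$$
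Appendix A proves both statements by realizing a branching random walk with polytopes.

### 5.2 Optimal Removal

A standard argument from VC lower bounds, given in Appendix B, shows that Theorem 4 is optimal.

**Proposition 8.** *Let $k\ge d$, $t\ge1$ and $m\ge4(k+t)$. There is a linear program in $\mathbb R^d$ for which, with probability at least $e^{-t}$,*
$$mR_k^{\rm opt}(S)\ge k+c\big(\sqrt{k(d+t)}+d+t\big).$$

## 6 Comparison with Earlier Bounds

The table gives the worst-case order of $m\cdot\text{risk}-k$ at fixed confidence, for $d\ge2$, large $k\ge2d$ and $m\ge5k$.

| Setting | Earlier upper bound | This paper |
|---|---|---|
| Violator spaces, any rule | $O(k+d\ln M)$ | $\Theta(\sqrt{dk\ln(k/d)})$ |
| Convex programs, any rule covered by (1) | $O(\sqrt{dk\ln(k/d)})$ | $\Theta(\sqrt{dk\ln(k/d)})$, with the leading constant |
| Convex programs, optimal removal | $O(\sqrt{dk\ln(k/d)})$ | $\Theta(\sqrt{dk})$ |

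Theorem 2 and Corollary 3 are fully explicit. We have not optimized the constants in Theorems 4 and 6(b), so (1) may remain numerically smaller than Theorem 4 for moderate $k/d$.

## 7 Conclusion

Ghost samples of adjustable size give the correct rates for sampling with removal, without convexity or nondegeneracy. An adversarial rule can attain the Campi–Garatti threshold, whereas cost minimization saves a factor of order $\sqrt{\ln(k/d)}$ in the excess risk. It would be useful to know which behavior holds for greedy removal, and to obtain a practical constant in Theorem 4.

## Appendix A. Proofs of Theorem 6 and Corollary 7

### A.1 A Convex Program That Branches

Let $n=k+d-1$, and let $\Omega$ be the set of the $C$ binary words with $k$ zeros and $d-1$ ones. Attach an independent standard exponential variable $E_\nu$ to every prefix $\nu$ of these words. Define $R(\omega)$ by
$$-\ln(1-R(\omega))=\sum_{r=0}^n\frac{E_{\omega_1\cdots\omega_r}}{m-r},\tag{5}$$
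and put $P(\epsilon)=\mathbb P[\max_{\omega\in\Omega}R(\omega)>\epsilon]$.

**Lemma 9.** *If $m\ge k+d$, then $P^*(\epsilon)\ge P(\epsilon)$.*

**Proof.** *A discrete problem.* Fix an integer $Q$ and consider points $z\in\{0,\dots,Q\}^d$. A random constraint $\xi$ assigns an independent uniform value $\xi(z_{<i})\in\{1,\dots,Q\}$ to each prefix $z_{<i}=(z_1,\dots,z_{i-1})$, $1\le i\le d$.

Call $\xi$ *alive at stage $i$* for $z$ if $\xi(z_{<l})>z_l$ for all $l<i$. Say that $z$ violates $\xi$ if, at some stage $i$, the constraint is alive and $\xi(z_{<i})<z_i$.

For a set $G$ of constraints, define $z^G$ coordinate by coordinate. Its $i$-th entry is the least value $\xi(z^G_{<i})$ among the alive members of $G$, or $Q$ if none is alive. This point violates no member of $G$.

*Convex realization.* Define $\phi(z)\in\mathbb Z^d$ recursively by $\phi(z)_i=z_i-Q\|\phi(z)_{<i}\|^2$. Distinct prefixes of $z$ give distinct prefixes of $\phi(z)$. Let $X$ be the convex hull of all points $\phi(z)$. Let $X_\xi$ be the convex hull of those for which $z$ does not violate $\xi$. All these polytopes contain $\phi(\{0,1\}^d)$, which affinely spans $\mathbb R^d$.

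Suppose that $\xi$ is alive at stage $i$ for $z$, and that $x\in X_\xi$ has $x_{<i}=\phi(z)_{<i}$. Write $x=\mathbb E\phi(y)$ for a random $y$ that does not violate $\xi$. Then
$$x_i+Q\|\phi(z)_{<i}\|^2=\mathbb E\big[y_i-Q\|\phi(y)_{<i}-\phi(z)_{<i}\|^2\big]\le\xi(z_{<i}).$$
Indeed, the integrand is at most $\xi(z_{<i})$ when $y_{<i}=z_{<i}$, and at most $0$ otherwise. The same argument for $x\in X$ gives the bound $Q$.

It follows that $\phi(z)\notin X_\xi$ exactly when $z$ violates $\xi$. By induction on $i$, it also follows that $\phi(z^G)$ is the lexicographic maximum of $X\cap\bigcap_{\xi\in G}X_\xi$. Only finitely many edge directions occur in these polytopes. Hence, for small $\theta>0$, this point is always the unique minimizer of $-\sum_i\theta^ix_i$.

*The removal choices.* Write $\omega=0^{k_1}10^{k_2}1\cdots10^{k_d}$. At stage $i$, sort the alive sampled constraints by $\xi(z_{<i})$, discard the first $k_i$, and let $z_i$ be the next value.

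Suppose that no ties occur in any of these finitely many sortings. Then $z$ solves the remaining problem and violates all $k$ discarded constraints, and exactly $k_i+1$ constraints cease to be alive at stage $i$. The risk of $z$ is within $d/Q$ of $1-\prod_i(1-z_i/Q)$.

Without ties, distinct histories $(k_1,\dots,k_{i-1})$ give distinct prefixes $z_{<i}$, so each sorting uses fresh variables. We may reveal them as $\lceil QU\rceil$ with independent uniform $U$. The probability of a tie tends to zero as $Q\to\infty$.

Among $b$ uniform variables, the successive increments of $-\ln(1-U_{(l)})$ are independent exponentials of rates $b,b-1,\dots$ (Rényi's representation). The risks of the $C$ choices therefore converge jointly in law to (5).

*Exactly $k$ violations.* To meet this hypothesis even when ties occur, add to each constraint the cap $x_1\le\xi(\emptyset)-\theta'\zeta$, with an independent $\zeta$ uniform on $(0,1)$ and a small $\theta'>0$. Discarding the $k$ smallest caps then almost surely violates all $k$. Interiors remain nonempty, and the set of edge directions remains finite.

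The lexicographic maximum of a polytope cut by $x_1\le b$ is continuous in $b$. For small $\theta'$, all of the finitely many violations $\phi(z^G)\notin X_\xi$ therefore persist. Let the rule select the largest risk among removals that violate all $k$ discarded constraints, and let $Q\to\infty$. ∎

### A.2 Conditioning on One Path

Choose $\omega^*$ uniformly in $\Omega$. Let $R_0<\dots<R_n=R(\omega^*)$ be defined by the partial sums in (5). They are distributed as the first $n+1$ order statistics of $m$ uniform variables, independently of $\omega^*$. In particular, $\mathbb P[R_n>\epsilon]=\mathrm{Bin}(n,m,\epsilon)$.

Let $N$ count the words with $R(\omega)>\epsilon$. Then
$$P(\epsilon)=\beta(\epsilon)\,\mathbb E[1/N\mid R_n>\epsilon].\tag{6}$$

If the longest common prefix of $\omega$ and $\omega^*$ has length $r<n$, then $1-R(\omega)=(1-R_r)(1-R'(\omega))$. The variables $R'(\omega)$ are jointly independent of $(R_0,\dots,R_n)$, and
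$$R(\omega)>\epsilon\iff R'(\omega)>\frac{\epsilon-R_r}{1-R_r},\qquad\mathbb P[R'(\omega)>y]=\mathrm{Bin}(n-r-1,m-r-1,y).\tag{7}$$

**Lemma 10.** *The ratio $P(\epsilon)/\beta(\epsilon)$ is nondecreasing and tends to $1$ as $\epsilon\to1$.*

**Proof.** The ratios $R_r/R_n$, $r<n$, are the order statistics of $n$ uniform variables and are independent of $R_n$. Given $R_n>\epsilon$, the variable $R_n/\epsilon$ has density proportional to $y^n(1-\epsilon y)^{m-n-1}$ on $(1,1/\epsilon)$. This law decreases with $\epsilon$ in the likelihood ratio order. We can therefore couple the conditional laws so that every $y_r=R_r/\epsilon$ decreases with $\epsilon$.

The positive part of the threshold in (7) is $\epsilon(1-y_r)_+/(1-\epsilon y_r)$. Under the coupling it increases with $\epsilon$ and tends to $1$. Thus $N$ decreases to $1$, and (6) gives the claim. ∎

Lemmas 9 and 10, together with (1), prove Theorem 6(a).

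### A.3 Proof of Theorem 6(b)

We use the method of leading paths for branching random walks (McDiarmid, 1995; Addario-Berry and Reed, 2009).

Write $h=h(k,d-1)$ and $j=\min(k,d-1)$. By (3), we have $1<h\le c\ln C$. Fix $\epsilon=\epsilon_0>n/m$ with $m\,\mathrm{kl}(n/m\|\epsilon)=h$.

Since $n/m\le1/2$ and $\mathrm{kl}(\frac12\|\frac78)>\frac12\ln2$, we have $\epsilon\le7/8$. From (2) and $h\le n\ln2$ we get $m\epsilon\le4n$, and then
$$\sqrt{nh/8}\le m\epsilon-n\le3\sqrt{nh}.\tag{8}$$
By (3) and (F3), $\beta(\epsilon_0)\ge c/\sqrt{jh}\ge c/h$. We now condition on $R_n>\epsilon$ and define two independent events.

*The word.* Fix a letter that occurs $j$ times, and let $j_r$ count its occurrences in $\omega^*$ after position $r$. Put $D_r=j_r-j(n-r)/n$. Let $A_1$ be the event that $D_r\le j/h$ for all $r$.

The sequence $D_r$ starts and ends at $0$, and its increments are at most $j/n$. Rotating the word to start at a maximum of $D$, or at any of the $\lfloor n/h\rfloor$ cyclically preceding positions, therefore gives a word in $A_1$. Hence $\mathbb P[A_1]\ge1/h$.

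Exactly $C_r=\binom{n-r}{j_r}$ words share the first $r$ letters of $\omega^*$. Put $g_r=e^{-(1-r/n)h}$. On $A_1$, since $j\le n/2$ and $j\ln(n/j)\le h$,
$$C_r\le\Big(\frac nj\Big)^{j_r}\Big(\frac n{n-j}\Big)^{n-r-j_r}\le\frac e{g_r}.\tag{9}$$

*The path.* Put $\eta=1/\sqrt{nh}$. Let $A_2$ be the event that $R_r\le\epsilon((r+1)/n+\eta)$ for all $r<n$.

By (F4), all ratios $R_r/R_n$ are at most $(r+1)/n+\eta/3$ with probability at least $1-e^{-2/(9h)}\ge c/h$. For $\epsilon<v<1$, comparing binomial terms and using convexity of the relative entropy gives
$$\frac{\mathrm{Bin}(n,m,v)}{\mathrm{Bin}(n,m,\epsilon)}\le e^{h-m\,\mathrm{kl}(n/m\|v)}\le\exp\Big(-\frac{h(v-\epsilon)}{\epsilon-n/m}\Big).\tag{10}$$
By (8), it follows that $R_n\le\epsilon(1+\eta/3)$ with conditional probability at least $1-e^{-1/9}$. These two independent events imply $A_2$, so $\mathbb P[A_2]\ge c/h$.

*The other words.* We claim that on $A_2$, a word branching off after $r$ letters exceeds $\epsilon$ with conditional probability at most $c'g_r$. For $r=n-1$ this holds because $g_{n-1}\ge1/2$. Otherwise, put
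$$s=\frac{r+1}n,\qquad a=n(1-s),\qquad b=m-sn,\qquad y_0=\frac{\epsilon(1-s)}{1-s\epsilon}\ge\frac ab.$$
Let $J(y)=b\,\mathrm{kl}(a/b\|y)$ for $y\ge a/b$, and $J(y)=0$ otherwise. This function is convex and nondecreasing, and $\mathrm{Bin}(a,b,y)\le e^{-J(y)}$. Direct substitution gives
$$J(y_0)=n(1-s)\ln\frac n{m\epsilon}+(m-n)\ln\frac{m-n}{m-m\epsilon}-(m-sn)\ln\frac{m-sn}{m-sm\epsilon}.$$
As $x\ln(x/y)$ is jointly convex, this expression is concave in $s$. It equals $h$ at $s=0$ and $0$ at $s=1$, so $J(y_0)\ge(1-s)h$. Also,
$$J'(y_0)=\frac{(m\epsilon-n)(1-s\epsilon)}{\epsilon(1-\epsilon)}\le\frac{8(m\epsilon-n)}\epsilon.$$

The map $x\mapsto(\epsilon-x)_+/(1-x)$ is nonincreasing and $8$-Lipschitz. On $A_2$, its value $y$ at $R_r$ is thus at least $y_0-8\eta\epsilon$. By (8),
$$J(y)\ge(1-s)h-64\eta(m\epsilon-n)\ge(1-r/n)h-193.$$
With (7), this proves the claim.

*Conclusion.* Exactly $C_r-C_{r+1}$ words branch off after $r$ letters. Summation by parts and (9) give, on $A_1$,
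$$\sum_{r<n}(C_r-C_{r+1})g_r\le C_0g_0+\sum_{r=1}^{n-1}C_rg_r(1-e^{-h/n})\le e(1+h).$$
The conditional mean of $N$ on $A_1\cap A_2$ is therefore at most $c'h$. Jensen's inequality and (6) yield $P(\epsilon_0)\ge c\beta(\epsilon_0)/h^3$.

For $\epsilon\ge\epsilon_0$, Lemma 10 gives $P(\epsilon)\ge c\beta(\epsilon)/h^3$. For $\epsilon<\epsilon_0$, we have $P(\epsilon)\ge P(\epsilon_0)\ge c/h^4$. Lemma 9 completes the proof. ∎

### A.4 Proof of Corollary 7

Here $\epsilon_0=n/m+\Delta$, and $h\ge\ln C\ge\ln n\to\infty$. By (3), the Chernoff bound and the second inequality in (10), we have $P^*(\epsilon_0+\gamma\Delta)\le e^{-\gamma h}\to0$.

For the other limit, let $Y$ be the maximum of (5) over $\Omega$. It is a $(2\sqrt{n+1}/m)$-Lipschitz function of the exponential variables. By (F5) and (8),
$$\mathbb P[|Y-\mathbb EY|>\gamma\Delta/3]\le c'e^{-c\gamma\sqrt h}=o(h^{-4}).$$
Since $\mathbb P[Y>-\ln(1-\epsilon_0)]\ge c/h^4$, eventually $\mathbb EY\ge-\ln(1-\epsilon_0)-\gamma\Delta/3$. A second application of the concentration bound gives $1-e^{-Y}\ge\epsilon_0-2\gamma\Delta/3$ with probability tending to one. Apply Lemma 9. ∎

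## Appendix B. Proof of Proposition 8

Maximize $\sum_ix_i$ over $[0,1]^d$ under random constraints $x_I\le U$, where $I$ is a uniform coordinate and $U$ is an independent uniform variable on $[0,1]$. The risk of $x$ is $\sum_ix_i/d$. Hence $R_k^{\rm opt}(S)$ is at least the risk of any point that violates at most $k$ sampled constraints.

First take $x=(\tau,\dots,\tau)$ with $m\tau=k+c_0(\sqrt{kt}+t)$, where $c_0$ is a small constant. Then $\tau\le1/2$, and (2) gives $m\,\mathrm{kl}(k/m\|\tau)\le4c_0t$. By (F3), this point has at most $k$ violations with probability at least $\Phi(-\sqrt{8c_0t})\ge e^{-t}$. This proves the proposition when $d\le240t$.

Otherwise, group the coordinates into $p=\lfloor d/2\rfloor\ge120$ pairs, and set any remaining coordinate to $0$. Define $\lambda\ge2$ by $p\lambda=k+0.2\sqrt{pk}$, and put $\tau=\lambda d/m\le1$. For each coordinate, count its sampled constraints with $U<\tau$. Each count has mean $\lambda$. In every pair, give the value $\tau$ to the coordinate with the smaller count, and $0$ to the other. The resulting point has risk $p\lambda/m$.

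Let $X,Y$ be the counts in one pair. Given $X+Y$, their difference is a sum of independent signs. The inequalities of Khintchine and Hölder give
$$\mathbb E|X-Y|\ge\mathbb E\sqrt{(X+Y)/2}\ge\frac{2\lambda}{\sqrt{4\lambda+2}}\ge0.8\sqrt\lambda.$$
The total number of violations thus has mean at most $p(\lambda-0.4\sqrt\lambda)\le k-0.2\sqrt{pk}$.

Resampling one constraint changes this total by at most one, and only if the old or the new constraint is counted in some pair. The Efron–Stein inequality bounds the variance by $2p\lambda\le2.4k$. By Chebyshev's inequality, there are at most $k$ violations with probability at least $1-60/p\ge1/2$. Since $t\le d\le k$, the excess $0.2\sqrt{pk}$ has the required order. ∎
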